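\documentclass[10pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pe}{\mathrm{pe}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{A Short Proof of the Representation Ability of\\ Self-Correcting Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
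\maketitle

\begin{abstract}
Self-correction lets a language model revise its answer using feedback from a verifier. Huang et al.\ showed that $K$ expert Transformers and a bandit Transformer, each of width $d$, can be merged into one attention-only Transformer that self-corrects with the regret of the bandit algorithm. Their model has width $O(Kd+\log N_{\max})$ for context length $N_{\max}$, and their proof composes three separate simulations built on nearly orthogonal position codes. We give a direct proof with one construction and one induction over the layers. A single quadratic term in the attention score hides all earlier attempts from the experts, and the choice among experts is made once, in the last layer. The proof uses no outside result. It also gives more: the width is $O(Kd)$, and one network works for all context lengths.
\end{abstract}

\section{Introduction}

A language model can spend test-time computation by proposing an answer, receiving feedback, and trying again~\cite{madaan}. Huang et al.~\cite{huang} gave a representation theorem for this paradigm, which is the main result of their paper (Theorem~4.7).\footnote{Numbers refer to the arXiv version of~\cite{huang}. Its sample complexity bounds for repeated sampling are independent of this theorem, and we do not treat them.} Take expert Transformers $f_1,\dots,f_K$ and a Transformer $f_0$ that runs a bandit algorithm. Then a single, wider Transformer can repeatedly name an expert, answer as that expert would, and learn from the reward. Its last answer is as good as that of the best expert, up to the regret of $f_0$.

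The regret bound is immediate once the wider model reproduces the given models exactly, so all the work lies in that simulation. In~\cite{huang} it is assembled from three constructions, which enlarge a vocabulary, switch between disjoint vocabularies, and switch within a common vocabulary (Propositions~A.1, 4.2 and~4.4). Each has its own induction over layers. They rest on two systems of position vectors obtained from the Johnson--Lindenstrauss lemma (Lemmas~A.2 and~A.3), and they are joined with the help of a dummy Transformer. We know of no other proof. This leads us to ask:
\begin{center}
\emph{Can one explicit construction carry out the whole simulation?}
\end{center}

\paragraph{Our Contributions.} We give such a construction, in the same architecture. Its attention heads fit in a four-row table, and its only auxiliary fact is that a truncated softmax discards scores far below the maximum.

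\begin{proposition}[Informal statement of Theorem~\ref{thm:main}]
Any experts $f_1,\dots,f_K$ and bandit Transformer $f_0$ of width $d$ and depth $L$ can be merged into one Transformer of width $O(Kd)$ and depth $L+1$. After $T$ rounds of self-correction, its expected reward is within the simple regret of $f_0$ of the best expert's.
\end{proposition}

\noindent\emph{Proof Sketch.} Run all the models side by side, and let $\rho_i$ be the number of action tokens up to position $i$. For $j\le i$, the integer
\[
\rho_j(\rho_i-\rho_j)
\]
is zero if $j$ lies in the query or in the same round as $i$, and positive otherwise. Subtracting a large multiple of it from the attention scores makes every expert see just the query and the current attempt. In particular, the first $L$ layers treat the experts alike, whichever one was selected. In one more layer, the selected expert fetches its latest state and every other expert fetches a zero vector from the action token. The switch between $f_0$ and the experts needs no attention at all. They write to disjoint sets of logits, so a bias on the action logits decides whose turn it is.\hfill$\square$

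\section{Preliminaries}\label{sec:prelim}

\paragraph{Transformers.} We use the model of~\cite[Definitions~2.1 and~2.2]{huang}, which has no residual connections and no feed-forward layers. Its softmax has a fixed precision $\epsilon\in(0,1)$, meaning that a score vector $s$ is mapped to the probability vector
\[
\sigma(s)_j\;\propto\; e^{s_j}\cdot\one\Big(s_j\ge \max_{j'}s_{j'}-\log(1/\epsilon)\Big).
\]
Attention is causal, so we may index a hidden state by the prefix at which it is computed.

\begin{definition}[Transformer]
A Transformer $f$ of width $d$ and depth $L$, with $H$ heads and finite vocabulary $\W$, consists of maps $\theta,\vartheta:\W\to\R^d$, a position encoder $\pe$, and matrices $\mathbf K^{(l)}_h,\mathbf Q^{(l)}_h,\mathbf V^{(l)}_h\in\R^{d\times d}$ for $h\in[H]$, $l\in[L]$. Put $s^{(l)}_h(x,x')=(\mathbf Q^{(l)}_hx)^\top\mathbf K^{(l)}_hx'$. For a nonempty string $w=w_1\cdots w_n$, let $X^{(1)}(w)=\pe(\theta(w_n);w)$ and
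\begin{equation}\label{eq:layer}
X^{(l+1)}(w)=\sum_{h=1}^H\sum_{j=1}^n\alpha_{h,j}\,\mathbf V^{(l)}_hX^{(l)}(w_{1:j}),
\qquad
\alpha_h=\sigma\Big(\big(s^{(l)}_h(X^{(l)}(w),X^{(l)}(w_{1:j}))\big)_{j\le n}\Big).
\end{equation}
The logit of a token $y$ is $\Lambda_f(y\mid w)=\vartheta(y)^\top X^{(L+1)}(w)$.\footnote{The formula in~\cite{huang} reads the logits from $X^{(L)}$, leaving the last layer unused. For that indexing, delete the unused layer before applying our construction and append an unused layer afterwards.}
\end{definition}

\begin{definition}[Generalized Position Encoder]\label{def:pe}
Given a partition of the vocabulary, $\pe$ is a generalized position encoder if $\pe(x;w)$ is determined by $x$ and by the sequence of cells that contain $w_1,\dots,w_n$.
\end{definition}

\paragraph{Self-correction.} There are three disjoint sets of tokens: rewards $\V_0$, actions $\A$, and text $\V=\V_1\cup\dots\cup\V_K$. The sets $\V_1,\dots,\V_K$ may overlap, and we identify $\A$ with $[K]$. Model $f_k$ reads tokens from $\W_k$ and emits tokens from $\Y_k$, where
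\[
\W_0=\V_0\cup\A,\quad \Y_0=\A,\qquad\qquad \W_k=\Y_k=\V_k\quad(k\in[K]).
\]
The parameters and states of $f_k$ carry a subscript $k$. The models need not share $\theta$, $\pe$ or $\vartheta$. The unified model $\wt f$ reads and emits tokens from a vocabulary $\Sigma\supseteq\V_0\cup\A\cup\V$. A \emph{query} is any nonempty string over $\Sigma$ without action or reward tokens. Two points that are implicit in~\cite{huang} have to be fixed.
\begin{enumerate}
\item \emph{Inputs.} An expert skips the tokens outside its vocabulary, as in~\cite[Proposition~A.1]{huang}. Eq.~\eqref{eq:layer} says nothing about the empty string, from which $f_0$ draws its first action. We allow the logits $b_k(y)$ of $f_k$ on the empty string to be arbitrary.
\item \emph{Outputs.} Under an untruncated softmax every token has positive probability, so the token drawn as an action might not be an action. We therefore use $\sigma$ at the output too: $p_{f_k}(\cdot\mid w)$ is $\sigma$ of the logits on $\Y_k$, and $p_{\wt f}(\cdot\mid v)$ is $\sigma$ of the logits on all of $\Sigma$. Remark~\ref{rem:output} covers the ordinary softmax.
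\end{enumerate}
We write $u\sim f_k(\cdot\mid q)$ for a complete response, sampled token by token up to $\mathrm{EOS}$. This presupposes that responses end almost surely.

\section{Expressiveness under Self-Correction}

\begin{definition}[General-Purpose Transformer~{\cite[Definition~4.1]{huang}}]
A general-purpose Transformer of type $(t_1,t_2)$ is a map $\phi$ that sends a collection of Transformers of width $d$ and depth $L$ to one Transformer of width $t_1d+t_2$ and depth $L+O(1)$.
\end{definition}

We first state the simulation result and then the regret bound. Both are proved in Appendix~\ref{sec:proofs}.

\subsection{Exact simulation}

During self-correction the model is sampled on two kinds of prompts. An \emph{action prompt} has the form
\[
q\;a^{(1)}u^{(1)}r^{(1)}\cdots a^{(t)}u^{(t)}r^{(t)},\qquad t\ge0,
\]
with a query $q$, actions $a^{(s)}\in\A$, strings $u^{(s)}$ over $\V$, and rewards $r^{(s)}\in\V_0$. A \emph{response prompt} is an action prompt followed by an action $a$ and a possibly empty string $u$ over $\V_a$. The model whose turn it is, and the input it should receive, are given by
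\[
(\kappa,w)=\begin{cases}(0,\;a^{(1)}r^{(1)}\cdots a^{(t)}r^{(t)})&\text{for an action prompt,}\\ (a,\;qu)&\text{for a response prompt.}\end{cases}
\]

\begin{proposition}[Exact Simulation]\label{prop:sim}
Let $\gamma\ge\log(1/\epsilon)$, and let $f_0,\dots,f_K$ have width $d$, depth $L$ and $H$ heads. There is a Transformer $\wt f$ of width $(K+1)d+4K+16$ and depth $L+1$, with $(K+1)H+1$ heads, such that for every action or response prompt $v$:
\begin{enumerate}
\item[(i)] $\Lambda_{\wt f}(y\mid v)-\Lambda_{f_\kappa}(y\mid w)$ is the same for all $y\in\Y_\kappa$;
\item[(ii)] $\Lambda_{\wt f}(y\mid v)>\Lambda_{\wt f}(y'\mid v)+\gamma$ for all $y\in\Y_\kappa$ and $y'\in\Sigma\setminus\Y_\kappa$.
\end{enumerate}
In particular, $p_{\wt f}(\cdot\mid v)=p_{f_\kappa}(\cdot\mid w)$.
\end{proposition}

\begin{remark}
Our position encoder receives the same information as the one in~\cite{huang}. It counts action tokens and calls the given encoders on subsequences. Apart from what those encoders use, it knows only which of $\A,\V_0,\dots,\V_K$ contain each earlier token. It does not need to know which action opened the round or which rewards were received. The routing to an expert is done by attention.
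\end{remark}

\begin{remark}\label{rem:output}
Suppose that outputs use the ordinary softmax. If $\wt f$ is normalized over $\Y_\kappa$, as is tacitly done at the output layer in the proofs of~\cite{huang}, then (i) again gives exact equality, and Theorem~\ref{thm:main} holds unchanged. If it is normalized over $\Sigma$, then by (ii) a step leaves $\Y_\kappa$ with probability at most $|\Sigma|e^{-\gamma}$, and by (i) it has the correct law otherwise. The first $N$ sampled tokens are then simulated within total variation distance $N|\Sigma|e^{-\gamma}$, and $\gamma$ may be as large as we like.
\end{remark}

\subsection{Regret of the unified Transformer}

\begin{algorithm}[h]
\caption{Self-correction with a verifier~\cite[Algorithm~1]{huang}}\label{alg}
\begin{algorithmic}[1]
\State $v\gets q$
\For{$t=1,\dots,T$}
\State Draw $a^{(t)}\sim p_{\wt f}(\cdot\mid v)$ and append it to $v$.
\State Draw and append tokens from $p_{\wt f}(\cdot\mid v)$ until $\mathrm{EOS}$ is appended. Call this string $u^{(t)}$.
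\State Append the reward token $r^{(t)}=r(q,u^{(t)})$ to $v$.
\EndFor
\end{algorithmic}
\end{algorithm}

A query $q$ and a reward function $r$ define a bandit problem. Pulling arm $a\in\A$ draws a fresh response $u\sim f_a(\cdot\mid q)$ and returns $r(q,u)$. The mean reward of the arm is $r_0(a)=\E_{u\sim f_a(\cdot\mid q)}[r(q,u)]$.

\begin{definition}[Regret-Minimization Transformer]\label{def:reg}
Let $f_0$ play this bandit by drawing $a^{(t)}\sim p_{f_0}(\cdot\mid a^{(1)}r^{(1)}\cdots a^{(t-1)}r^{(t-1)})$ and receiving the return $r^{(t)}$. It has simple regret $\reg(\cdot)$ if $\max_{a}r_0(a)-\E[r_0(a^{(T)})]\le\reg(T)$ for all $T$.
\end{definition}

\begin{theorem}[Regret Minimization via Self-Correction]\label{thm:main}
For all $H,L,K$ and token spaces as in Section~\ref{sec:prelim}, there is a general-purpose Transformer $\phi$ of type $(O(K),0)$ with the following property. Let $q$ be a query and $r$ a reward function, and suppose we are given
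\begin{itemize}
\item \textbf{experts} $f_1,\dots,f_K$, one of which satisfies $r_0(k^*)\ge\max_{u^*}r(q,u^*)-\lambda$;
\item \textbf{a regret-minimization Transformer} $f_0$ with simple regret $\reg(\cdot)$.
\end{itemize}
Then for every $T$, Algorithm~\ref{alg} run with $\wt f=\phi(f_0,\dots,f_K)$ satisfies
\[
\max_{u^*}r(q,u^*)-\E\big[r(q,u^{(T)})\big]\le\lambda+\reg(T).
\]
\end{theorem}

Theorem~4.7 of~\cite{huang} asserts this bound for runs of length at most $N_{\max}$, with type $(O(K),O(\log N_{\max}))$. Here $N_{\max}$ appears in neither the hypothesis nor the width.

\begin{remark}
Definition~4.6 of~\cite{huang} is written with the feedback $r_0(a^{(t)})$, whereas the algorithm there supplies $r(q,u^{(t)})$. In that proof, as in ours, the guarantee for $f_0$ must refer to the feedback that $f_0$ actually receives. Definition~\ref{def:reg} makes this explicit. Proposition~\ref{prop:sim} holds for arbitrary reward tokens, so the proof is the same if both the definition and the algorithm use $r_0(a^{(t)})$.
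\end{remark}

\section{Related Works}

\paragraph{Constructions of Transformers.}
The model and the theorem are due to Huang et al.~\cite{huang}. We keep four devices from their proof: placing the models in separate coordinate blocks, calling their position encoders on subsequences, carrying positional data forward with an extra head, and silencing an expert by a zero-valued attention sink~\cite{xiao} at the action token. Our simplification comes from separating masking from selection. Masking becomes one polynomial, selection happens once, and turn-taking moves to the logits.

The general tools are also known. Parallel composition appears in~\cite{yca,cookbook}. Quadratic positional scores are standard for index lookup~\cite{barcelo,cookbook}. Yang et al.~\cite{ysca} sharpen attention with unbounded position embeddings and break ties with a term linear in the position, and we do both. Restricting attention to one branch above a shared prefix is the tree attention of speculative decoding~\cite{specinfer,medusa}. There the mask is supplied from outside, whereas here it has to come from keys and queries.

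\paragraph{Online learning at test time.}
Transformers have been constructed for bandit algorithms~\cite{lin}, for weighted majority and $Q$-learning with continuous latent tokens~\cite{anand}, and for search under bandit feedback~\cite{kim}. Nandakumar et al.~\cite{nandakumar} study task routing in mixture-of-experts architectures. These works build networks for particular algorithms or tasks. The theorem above merges arbitrary given networks.

\section{Discussions}

The representation theorem for self-correction follows from one mask, one routing layer and one output bias. Remark~4.5 of~\cite{huang} suggests that the $\log N_{\max}$ term in the width cannot be avoided, because $N_{\max}$ nearly orthogonal vectors need that many dimensions. Our proof shows that such vectors are not needed in this model.

The price is numerical range, which the model does not restrict. Our positional coordinates at position $i$ are as large as $M_i\,i^2$, where the scale $M_i$ depends on the given models. This scale can be taken constant if the context length or the input features are bounded, as they are in~\cite{huang}. Like the original theorem, ours concerns attention-only networks with a truncated softmax and a generalized position encoder.

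\begin{thebibliography}{99}\small
\bibitem{anand} E.~Anand, A.~Ateyeh, X.~Cao, and M.~Dabagia. Continuous latent contexts enable efficient online learning in transformers. arXiv:2605.09867, 2026.
\bibitem{barcelo} P.~Barcel\'o, A.~Kozachinskiy, A.~W.~Lin, and V.~Podolskii. Logical languages accepted by transformer encoders with hard attention. In \emph{ICLR}, 2024.
\bibitem{medusa} T.~Cai et al. Medusa: Simple LLM inference acceleration framework with multiple decoding heads. arXiv:2401.10774, 2024.
\bibitem{huang} B.~Huang, S.~Li, T.~Wu, Y.~Yang, A.~Talwalkar, K.~Ramchandran, M.~I.~Jordan, and J.~Jiao. Sample complexity and representation ability of test-time scaling paradigms. In \emph{ICLR}, 2026. arXiv:2506.05295.
\bibitem{kim} J.~Kim, T.~Zeng, Z.~Lin, M.~Lee, C.~Lee, J.~Sohn, H.~I.~Koo, and K.~Lee. Transformers in the dark: Navigating unknown search spaces via bandit feedback. arXiv:2603.24780, 2026.
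\bibitem{lin} L.~Lin, Y.~Bai, and S.~Mei. Transformers as decision makers: Provable in-context reinforcement learning via supervised pretraining. In \emph{ICLR}, 2024.
\bibitem{madaan} A.~Madaan et al. Self-Refine: Iterative refinement with self-feedback. In \emph{NeurIPS}, 2023.
\bibitem{specinfer} X.~Miao et al. SpecInfer: Accelerating large language model serving with tree-based speculative inference and verification. In \emph{ASPLOS}, 2024.
\bibitem{nandakumar} V.~Nandakumar, Y.~Xiang, Y.~Yao, P.~Li, and T.~Liu. A theoretical model for task routing in mixture-of-expert transformers. arXiv:2606.14398, 2026.
\bibitem{xiao} G.~Xiao, Y.~Tian, B.~Chen, S.~Han, and M.~Lewis. Efficient streaming language models with attention sinks. In \emph{ICLR}, 2024.
\bibitem{yca} A.~Yang, D.~Chiang, and D.~Angluin. Masked hard-attention transformers recognize exactly the star-free languages. In \emph{NeurIPS}, 2024. arXiv:2310.13897.
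\bibitem{ysca} A.~Yang, L.~Strobl, D.~Chiang, and D.~Angluin. Simulating hard attention using soft attention. arXiv:2412.09925, 2024.
\bibitem{cookbook} A.~Yang et al. The Transformer cookbook. arXiv:2510.00368, 2025.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:sim}}

\paragraph{What each model should see.}
For a string $v=v_1\cdots v_n$, let $\rho_i=|\{j\le i:v_j\in\A\}|$ be the round of position $i$, and let $e_{k,i}=\one(v_i\in\W_k)$ for $0\le k\le K$. For $k\ge1$ and $j\le i$, put
\[
m_{k,i}=\one(v_i\in\A\setminus\{k\}),\qquad D_k(i,j)=\rho_j(\rho_i-\rho_j),
\]
and put $m_{0,i}=D_0(i,j)=0$. Thus $e$ marks the tokens that a model reads and $m$ marks those that mute it; no token does both. Each $D_k(i,j)$ is a nonnegative integer. Let $w_{k,i}$ be the subsequence of $v$ at the positions
\[
S_k(i)=\{j\le i:\ e_{k,j}=1,\ D_k(i,j)=0\}.
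\]
So $w_{0,i}$ lists the actions and rewards so far, and for $k\ge 1$, $w_{k,i}$ lists the $\V_k$-tokens so far in the query and the current round. On a prompt, $w_{\kappa,n}$ is therefore the string that $f_\kappa$ reads when given $w$. Moreover,
\begin{equation}\label{eq:nested}
S_k(j)=S_k(i)\cap[j]\qquad\text{for all }j\in S_k(i).
\end{equation}
Indeed, for such $j$ we have $k=0$, $\rho_j=\rho_i$ or $\rho_j=0$, and in each case $D_k(j,\cdot)=D_k(i,\cdot)$ on $[j]$.

\paragraph{The construction.}
Choose $0\le C_1\le C_2\le\cdots$ so that $C_i$ bounds, in absolute value, every logit $\Lambda_{f_k}(y\mid z)$ and every score $s^{(l)}_{k;h}(X^{(l)}_k(z),X^{(l)}_k(z'))$ for strings $z,z'$ of length at most $i$. This includes the logits $b_k(y)$. There are finitely many such numbers.\footnote{Infinitely many reward tokens can be allowed if the input features are bounded for each length, because $\|X^{(l+1)}(z)\|\le\sum_h\|\mathbf V^{(l)}_h\|\max_j\|X^{(l)}(z_{1:j})\|$.} Set $M_i=2C_i+\gamma+1$. Let $c_i=1$ if $\rho_i=0$ or $v_i\in\V_0$, and $c_i=-1$ otherwise. Define the \emph{tag}
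\[
\tau_i=\big(1,\ i,\ \rho_i,\ \rho_i^2,\ i\rho_i,\ c_i,\ (e_{k,i},m_{k,i})_{k=0}^K\big)\in\Z^{2K+8}.
\]
The state of $\wt f$ at position $i$, on entering layer $l\le L+1$, will have the form
\[
\big(x^{(l)}_{0,i},\dots,x^{(l)}_{K,i},\ \tau_i,\ M_i\tau_i\big)\in\R^{(K+1)d+4K+16}.
\]
The token embedding supplies the bits $m_{k,i}$ and, when $e_{k,i}=1$, the vector $\theta_k(v_i)$. The position encoder fills in $\tau_i$ and $M_i\tau_i$. It sets $x^{(1)}_{k,i}=\pe_k(\theta_k(v_i);w_{k,i})$ if $e_{k,i}=1$, and $x^{(1)}_{k,i}=0$ otherwise. This satisfies Definition~\ref{def:pe} for the partition generated by $\A,\V_0,\dots,\V_K$ and the cells of the given encoders.

Each head gives position $j\le i$ the score
\[
(\text{base score})+M_i\cdot(\text{priority}),
\]
according to the following table, in which layer superscripts are omitted.
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lllll@{}}
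\toprule
Layer&Head&Base score&Priority&Value\\
\midrule
$\le L$&tag&$0$&$j$&$(\tau_j,M_j\tau_j)$\\
$\le L$&$(k,h)$&$s_{k;h}(x_{k,i},x_{k,j})$&$-(e_{k,i}-e_{k,j})^2-D_k(i,j)$&$\mathbf V_{k;h}\,x_{k,j}$\\
$L+1$&$0$&$0$&$j$&$o_{0,j}$\\
$L+1$&$k\ge1$&$0$&$j+i\,\big(e_{k,j}+2m_{k,j}-3D_k(i,j)\big)$&$o_{k,j}$\\
\bottomrule
\end{tabular}
\end{center}
The tag head writes to the last $4K+16$ coordinates. Head $(k,h)$, for $0\le k\le K$ and $h\in[H]$, writes to block $k$. In the last layer, head $k$ writes
\[
o_{k,j}=\big(x^{(L+1)}_{k,j},\ 1-e_{k,j}-m_{k,j},\ B_{k,j}\big),
\qquad
B_{k,j}=\begin{cases}(2K+1)M_jc_j,&k=0,\\ M_j(1-m_{k,j}),&k\ge1,\end{cases}
\]
to $d+2$ coordinates of its own, and unused heads have value zero. The output vector $\wt\vartheta(y)$ equals $(\vartheta_k(y),b_k(y),1)$ on the coordinates of each head $k$ with $y\in\Y_k$, and is zero elsewhere.

These are valid heads. Every value is linear in the state at $j$. Every priority is bilinear in $(\tau_i,\tau_j)$, because the tag contains $1$ and
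\[
(e_{k,i}-e_{k,j})^2=e_{k,i}+e_{k,j}-2e_{k,i}e_{k,j},
\]
\[
D_k(i,j)=\rho_i\cdot\rho_j-1\cdot\rho_j^2,\qquad iD_k(i,j)=(i\rho_i)\cdot\rho_j-i\cdot\rho_j^2\qquad(k\ge1).
\]
The state at $i$ contains $M_i\tau_i$, so the whole score is a fixed bilinear form in the two states. Take the matrix of this form as the key matrix and the identity as the query matrix.

Priorities are integers. Hence, by Claim~\ref{cla}(b), \emph{a head whose base scores lie in $[-C_i,C_i]$ attends only to the positions of highest priority, and weights them by $\sigma$ of their base scores.}

\paragraph{The first $L$ layers.}
We show by induction on $l\le L+1$ that the tags are preserved and that, for all $k$ and $i$,
\begin{equation}\label{eq:inv}
x^{(l)}_{k,i}=\begin{cases}X^{(l)}_k(w_{k,i}),&e_{k,i}=1,\\ 0,&e_{k,i}=0.\end{cases}
\end{equation}
For $l=1$ this is the definition. Assume it for some $l\le L$. The tag head attends to $j=i$, so it preserves the tags. By Eq.~\eqref{eq:inv}, the base scores of head $(k,h)$ lie in $[-C_i,C_i]$. Its priority is at most $0$, with equality at $j=i$. It therefore attends to the positions $j$ with $e_{k,j}=e_{k,i}$ and $D_k(i,j)=0$.

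If $e_{k,i}=0$, all these positions have value zero, so $x^{(l+1)}_{k,i}=0$. If $e_{k,i}=1$, they form the set $S_k(i)$. By Eq.~\eqref{eq:nested}, the strings $w_{k,j}$ for $j\in S_k(i)$ are exactly the nonempty prefixes of $w_{k,i}$. Summing over $h$ thus gives the right side of Eq.~\eqref{eq:layer} for $f_k$ on $w_{k,i}$. This proves Eq.~\eqref{eq:inv} for $l+1$.

\paragraph{The last layer.}
At position $n$, head $0$ attends to $j_0=n$. Since $1\le j\le n$, head $k\ge1$ attends to the single position $j_k$ that is the rightmost maximizer of the integer
\[
\pi_k(j)=e_{k,j}+2m_{k,j}-3D_k(n,j).
\]
Consequently
\begin{equation}\label{eq:logit}
\Lambda_{\wt f}(y\mid v)=\sum_{k:\,y\in\Y_k}\big(G_{k,j_k}(y)+B_{k,j_k}\big),
\end{equation}
where $G_{k,j}(y)=\vartheta_k(y)^\top x^{(L+1)}_{k,j}+(1-e_{k,j}-m_{k,j})\,b_k(y)$. By Eq.~\eqref{eq:inv},
\[
G_{k,j}(y)=\begin{cases}\Lambda_{f_k}(y\mid w_{k,j}),&e_{k,j}=1,\\ 0,&m_{k,j}=1,\\ b_k(y),&\text{otherwise.}\end{cases}
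\]
In particular $|G_{k,j}(y)|\le C_j$. It remains to evaluate Eq.~\eqref{eq:logit} on the two kinds of prompts.

\medskip\noindent\emph{Action prompts.} Here $c_n=1$. Either $v_n$ is a reward, or $v=q$ and $w$ is empty. In both cases $G_{0,n}=\Lambda_{f_0}(\cdot\mid w)$. So the logit of $y\in\A$ is
\[
\Lambda_{f_0}(y\mid w)+(2K+1)M_n\ \ge\ (2K+1)M_n-C_n\ >\ 2KM_n+\gamma.
\]
Any other logit is a sum of at most $K$ terms, each at most $C_n+M_n\le2M_n$. This gives (i) and (ii).

\medskip\noindent\emph{Response prompts.} Here $c_n=-1$, so the logits on $\A$ are at most $C_n-M_n<0$. Let the last action $a$ be at position $\xi$, and let $k\ge1$. Positions with $D_k(n,j)\ge1$ have $\pi_k(j)<0$. The remaining positions make up the query and the current round, and $\xi$ is the only one of them that holds an action.
\begin{itemize}
\item Let $k\ne a$. Then $\pi_k(\xi)=2$ and $\pi_k\le1$ elsewhere, so $j_k=\xi$. As $m_{k,\xi}=1$, the $k$-th term of Eq.~\eqref{eq:logit} is zero.
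\item Let $k=a$. Then $\pi_a=1$ on $S_a(n)$ and $\pi_a\le0$ elsewhere. If $S_a(n)$ is nonempty, then $j_a=\max S_a(n)$, and $w_{a,j_a}=w_{a,n}$ by Eq.~\eqref{eq:nested}. If it is empty, then $j_a=n=\xi$ and $G_{a,j_a}=b_a$. In both cases $G_{a,j_a}=\Lambda_{f_a}(\cdot\mid w)$ and $B_{a,j_a}=M_{j_a}$.
\end{itemize}
So the logit of $y\in\V_a$ is $\Lambda_{f_a}(y\mid w)+M_{j_a}\ge M_{j_a}-C_{j_a}>\gamma$, and every other logit is at most $0$. This again gives (i) and (ii).

\medskip
Finally, (i), (ii) and Claim~\ref{cla}(a) yield $p_{\wt f}(\cdot\mid v)=p_{f_\kappa}(\cdot\mid w)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\phi(f_0,\dots,f_K)$ be the Transformer of Proposition~\ref{prop:sim} with $\gamma=\log(1/\epsilon)$. It does not depend on $q$, $r$ or $T$. Its width is at most $(5K+17)d$, so after padding with zeros $\phi$ has type $(5K+17,0)$.

Apply the proposition at each sampling step of Algorithm~\ref{alg}. Given the past, $a^{(t)}$ has law $p_{f_0}(\cdot\mid a^{(1)}r^{(1)}\cdots a^{(t-1)}r^{(t-1)})$. Given the past and $a^{(t)}$, the response $u^{(t)}$ has law $f_{a^{(t)}}(\cdot\mid q)$. The actions and rewards are therefore distributed as in Definition~\ref{def:reg}, and
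\[
\E\big[r(q,u^{(T)})\big]=\E\big[r_0(a^{(T)})\big]\ge r_0(k^*)-\reg(T)\ge\max_{u^*}r(q,u^*)-\lambda-\reg(T).\qedhere
\]
\end{proof}

\subsection{Technical Claim}

For a nonempty index set $J$, write $\sigma_J(s)$ for $\sigma((s_j)_{j\in J})$ extended by zero outside $J$.

\begin{claim}[Truncation]\label{cla}
(a) Adding a constant to all entries of $s$ in $J$ does not change $\sigma_J(s)$. If every entry in $J$ exceeds every entry outside $J$ by more than $\log(1/\epsilon)$, then $\sigma(s)=\sigma_J(s)$.

(b) If $|s_j|\le C$ and $P_j\in\Z$ for all $j$, and $M>2C+\log(1/\epsilon)$, then $\sigma(s+MP)=\sigma_J(s)$, where $J$ is the set of maximizers of $P$.
\end{claim}

\begin{proof}
(a) The map $\sigma$ depends only on differences of scores. Under the gap condition, the entries outside $J$ are discarded. The maximum is attained in $J$, so the threshold applied within $J$ is unchanged.

(b) On $J$, the vector $s+MP$ equals $s$ plus a constant, and it exceeds its entries outside $J$ by at least $M-2C$. Apply (a).
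\end{proof}

\end{document}
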